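\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, noend, noline]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ahat}{\widehat{a}}
\newcommand{\bhat}{\widehat{b}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Ybar}{\overline{Y}}

\title{The Exact Consistency-Robustness Trade-Off for\\ Randomized Combination of Two Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In the \emph{combination problem}, we watch two online algorithms, one that trusts a prediction and one that has a worst-case guarantee, and must follow one of them in every round. This is the standard black-box method for making a learning-augmented algorithm robust. A switch requires catching up with the algorithm we join. It may also destroy part of our earlier investment and incur an exit fee. The best randomized consistency-robustness trade-off has been worked out for several rent-or-buy problems, but it was not known for the general method.

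We determine this trade-off for all loss fractions and all exit fees. It is given by one system of ordinary differential equations, from which we build both an algorithm and a matching random input. For covering problems, the best robustness at consistency $1+\lambda$ is exactly $1+\Gamma/\lambda$, where $\Gamma\approx 0.8114$. For metrical task systems, we obtain the entire curve in closed form. The best robustness is $(2e+o(1))\,e^{2/\lambda}$ as $\lambda\to0$, whereas only $2^{\Theta(1/\lambda)}$ was known. In general, the best robustness is $\Theta(1/\lambda)$ if nothing is lost by leaving the algorithm that trusts the prediction. Otherwise it is exponential in $1/\lambda$, and we find both the exponent and the leading constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{combination problem} asks us to merge two online algorithms $A$ and $B$ into one that is never much worse than either. Both are simulated on the input. In each round, a \emph{combiner} sees how much each has paid so far and decides which one to follow. We call the combiner \emph{$\chi$-consistent} if its expected cost is always at most $\chi$ times the cost of $A$, and \emph{$\rho$-robust} if it is always at most $\rho$ times the cost of $B$. The names come from learning-augmented algorithms~\cite{LV21,KPS18}. There, $A$ obeys a predictor, which may revise its advice at any time, and $B$ is an $R$-competitive algorithm. The combiner then loses a factor of at most $\chi$ against the advice and remains $\rho R$-competitive.

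The difficulty of the problem depends on the price of a switch, which we describe by two numbers for each algorithm. When we leave an algorithm, a fraction $\mu\in[0,1]$ of its cost so far is lost and has to be paid again if we return. We also pay an exit fee of $\nu\geq0$ times that cost. In covering problems such as set cover, Steiner tree and parking permits, purchases are kept, so $\mu=\nu=0$. If every change of plan means buying the new plan from scratch, then $\mu=1$ and $\nu=0$. A trade-in discount gives $0<\mu<1$. In metrical task systems (MTS), which include $k$-server and convex function chasing, we may have to walk back to the initial state and out again, so $\mu=\nu=1$.

The value of randomization for the consistency-robustness trade-off has mostly been studied one problem at a time. It is settled for classical ski rental~\cite{KPS18,WZ20,BMS20}. For multi-option ski rental, Shin, Lee, and An~\cite{SLA23} found the optimal deterministic trade-off, whose robustness is about $1/\lambda$ at consistency $1+\lambda$. They placed the randomized optimum between about $1/(2\lambda)$ and $e/(4\lambda)$. Their lower bound goes through online bidding, for which Degryse, Saakour, D\"urr, and Angelopoulos~\cite{DSDA26} have since found the exact curve at every robustness of at least $2/\ln 2$; see also the concurrent work~\cite{LLLSY26}. These results use the structure of one problem and a prediction that is known from the start. We ask the question of~\cite{SLA23} with neither available.

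Less was known in this generality. For covering problems, the usual deterministic rule is $(1+\lambda)$-consistent and $(1+1/\lambda)$-robust (cf.~\cite{FKLMSY91,MNS12}). For MTS, Christianson, Shen, and Wierman~\cite{CSW23} showed that the best robustness of a $(1+\lambda)$-consistent randomized combiner lies between $2^{\Omega(1/\lambda)}$ and $2^{O(1/\lambda)}$. One can also obtain combiners from strategies for searching on a line. The lower bounds for search do not transfer, however. A searcher learns nothing about the ray she is not on, while a combiner sees both algorithms.

We solve the problem for all parameters $\mu_A,\nu_A,\mu_B,\nu_B$. For $i\in\{A,B\}$, let $\kappa_i:=(\mu_i+\nu_i)/(1+\nu_i)\in[0,1]$. A \emph{profile} is a quadruple $(f,g,u,v)$ of continuously differentiable functions on $[0,1]$ such that $f,g>0$, $v(0)=u(1)=0$, and, with $c:=f(0)g(0)$,
\begin{equation}\label{eq:ode}
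v'=1+\kappa_A\frac{v(f+u)}{c},\qquad u'=-1-\kappa_B\frac{u(g+v)}{c},\qquad g'=\frac{uv'}{f},\qquad f'=\frac{vu'}{g}.
\end{equation}
Profiles form a two-parameter family. Our results are as follows.
\begin{itemize}
\item Every profile yields a randomized combiner with
\[
\chi=1+(1+\nu_A)\,g(1)\quad\text{and}\quad \rho=1+(1+\nu_B)\,f(0).
\]
\item These combiners are best possible. The guarantees of any randomized combiner are matched by those of a profile, up to an arbitrarily small error. For covering problems and MTS, this lower bound applies to all online algorithms, including those that follow neither $A$ nor $B$.
\item We solve~\eqref{eq:ode} in closed form for the three settings in Table~\ref{tab}. We also show that the best robustness at consistency $1+\lambda$, as $\lambda\to0$, is $\Theta(1/\lambda)$ if $\mu_A=\nu_A=0$, and otherwise
\[
(1+o(1))\,\frac{(1+\nu_A)(1+\nu_B)}{\mu_A+\nu_A}\,e^{1+(\mu_A+\nu_A)/\lambda}.
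\]
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Setting & $(\mu,\nu)$ & Best $\rho$ for $\chi=1+\lambda$ & Best $\chi=\rho$\\
\hline
Covering & $(0,0)$ & $1+\Gamma/\lambda$, where $\Gamma\approx0.8114$ & $\approx1.901$\\
Restarting from scratch & $(1,0)$ & $(e+o(1))\,e^{1/\lambda}$ & $\approx2.796$\\
Metrical task systems & $(1,1)$ & $(2e+o(1))\,e^{2/\lambda}$ & $\approx4.591$\\
\hline
\end{tabular}
\caption{Three cases of our results. The complete curves are in Theorems~\ref{thm:cover} and~\ref{thm:mts}.}
\label{tab}
\end{table}

Two constants in Table~\ref{tab} are familiar. When $\kappa_A=\kappa_B=0$, our equation and algorithm reduce, up to scaling, to those of Wang and Wong~\cite{WW15} for online vertex cover. Lu~\cite{Lu26} recently proved their ratio of $1.901$ optimal on bipartite graphs. When $\kappa_A=\kappa_B=1$, our guarantees equal those of randomized geometric search on a line~\cite{Gal80,KRT96,ALP24}, whose symmetric case gives $4.591$. Our contribution is the general equation and algorithm, of which these are the two extremes, and a lower bound that is tight for all parameters. For MTS, it shows that seeing the algorithm we are not following is worthless in the worst case.

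The lower bound uses a random input that makes $A$ and $B$ pay in turns. Its turning rates are chosen so that our combiner is a best response. Such an input gives a useful bound only if its expected size is finite and large. Rather than computing this size, we deform the profile continuously and show that a better combiner would keep the size bounded throughout the deformation. This leads to a contradiction at the far end.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} gives the algorithm and the explicit trade-offs, and Section~\ref{sec:lb} proves the lower bound.

\paragraph*{Related Work}
Combining online algorithms goes back to work on paging~\cite{FKLMSY91} and $k$-server~\cite{FRR94}. It is closely related to layered graph traversal~\cite{PY91,FFKRRV98} and to serving requests that consist of a few points~\cite{CL92}. Randomization combines $k$ algorithms with ratio $\Theta(\log k)$~\cite{ABM93,FFKRRV98}. Kao, Ma, Sipser, and Yin~\cite{KMSY98} studied optimal ratios when only the running algorithm is observed. On spaces of bounded diameter, Blum and Burch~\cite{BB00} achieve ratio $1+\varepsilon$ with an additive term proportional to the diameter divided by $\varepsilon$. Our guarantees have no additive term. Combiners are used for robustness in~\cite{LV21,ACEPS23a}, and~\cite{ACEPS23b} competes against benchmarks that themselves switch between predictors. Lu, Ren, and Liu~\cite{LRL26} study vertex cover with predictions, and Tang~\cite{Tang26} proved the ratio of Wang and Wong optimal for fractional matching. Our theorems concern the black-box method. A particular problem, such as multi-option ski rental, can admit a better trade-off.

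\section{Preliminaries}\label{sec:prelim}
An input is a finite sequence of pairs $(a_t,b_t)$, nondecreasing in both coordinates, with $a_0=b_0=0$. These are the cumulative costs of $A$ and $B$. In round $t\geq1$, the combiner sees $(a_t,b_t)$ and chooses $J_t\in\{A,B\}$; the value of $J_0$ is immaterial. Let $\ahat_t$ be the cumulative cost of $A$ in the last round up to $t$ in which $A$ was followed, or $0$ if there is no such round. Define $\bhat_t$ likewise. Choosing $J_t=A$ costs
\[
a_t-a_{t-1}\ \text{ if } J_{t-1}=A,\qquad\text{and}\qquad \nu_B\,b_{t-1}+a_t-(1-\mu_A)\,\ahat_{t-1}\ \text{ if } J_{t-1}=B.
\]
The cost of choosing $B$ is symmetric. The input does not depend on the random choices of the combiner. If $A$ or $B$ is randomized, we condition on its random choices.

The model describes the worst case of our two main applications exactly. In a covering problem, we follow an algorithm by buying whatever it owns and we lack. This costs at most the amount above with $\mu_i=\nu_i=0$. Conversely, consider weighted vertex cover on a growing complete bipartite graph whose sides have weights $a_t$ and $b_t$, and let $A$ and $B$ each buy one side. Every cover contains a whole side, so every online algorithm defines a combiner of no greater cost.

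In an MTS, we follow an algorithm by occupying its state. By the triangle inequality, joining $A$ and serving the task costs at most $b_{t-1}+a_t$. This is the amount above with $\mu_i=\nu_i=1$. Conversely, let a server start at the origin of the real line and require it to be at $a_t$ or $-b_t$ in round $t$. Let $A$ always choose the former and $B$ the latter. Every online algorithm for this MTS is a combiner with exactly these costs. In both converse examples, the offline optimum is $\min(a_t,b_t)$.

We now simplify the accounting. \emph{Except in Lemma~\ref{lem:excess}, $a$ and $b$ will from here on denote the costs multiplied by $1+\nu_A$ and $1+\nu_B$, respectively}, and $\ahat,\bhat$ are scaled in the same way. Let $\omega_i:=1-\kappa_i$. Let $O_A$ be the sum of $a_{t-1}$ over the rounds $t$ so far in which the combiner left $A$, and define $O_B$ likewise. The two \emph{excesses} of the combiner are
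\begin{equation}\label{eq:excess}
X:=Z+\omega_B\bhat+\kappa_B b\,\ind[J=B],\qquad Y:=Z+\omega_A\ahat+\kappa_A a\,\ind[J=A],
\end{equation}
where $Z:=\kappa_AO_A+\kappa_BO_B$. We say that $(\alpha,\beta)$ is \emph{attainable} if some combiner satisfies $\E[X]\leq\alpha a$ and $\E[Y]\leq\beta b$ on every input.

\begin{lemma}\label{lem:excess}
A $\chi$-consistent $\rho$-robust combiner exists if and only if $\bigl(\frac{\chi-1}{1+\nu_A},\frac{\rho-1}{1+\nu_B}\bigr)$ is attainable.
\end{lemma}
\begin{proof}
In this proof, $a_t$ and $b_t$ are the unscaled costs. Sum the payments over the maximal runs of rounds spent with $A$, including the fees for leaving $A$. The sum is $a_t+\kappa_AO_A$ if $J_t=A$, and $\omega_A\ahat+\kappa_AO_A$ otherwise. The symmetric statement holds for $B$. Hence the total cost is $a_t+X$ if $J_t=A$, and $b_t+Y$ if $J_t=B$.

An additional round in which the combiner chooses $A$ leaves $X$ unchanged and does not decrease the total cost. Applying this to a round in which neither cost grows shows that the total cost is always at most $a_t+X$. It is likewise at most $b_t+Y$, which proves the ``if'' direction.

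For the converse, append a round in which only the cost of $B$ grows, to a value exceeding every possible value of $a_t+X$. Whichever choice the combiner makes, its total cost is then at least $a_t+X$. Consistency gives $\E[X]\leq(\chi-1)a_t$. The bound on $\E[Y]$ is symmetric.
\end{proof}

We next collect some facts about profiles. Write $F:=f+u$ and $G:=g+v$. The last two equations of~\eqref{eq:ode} give $(fg-uv)'=0$. Therefore
\begin{equation}\label{eq:id}
fg=c+uv,\quad fG=c+vF,\quad gF=c+uG,\quad v'=\omega_A+\kappa_A\frac{fG}{c},\quad -u'=\omega_B+\kappa_B\frac{gF}{c}.
\end{equation}
Since $v'=1$ wherever $v=0$, and $u'=-1$ wherever $u=0$, the boundary conditions imply $u,v\geq0$. It follows that $v(y)\geq y$, $u(y)\geq1-y$, $f$ is decreasing, and $g$ is increasing. Arguments ``by symmetry'' refer to exchanging $A\leftrightarrow B$, $f\leftrightarrow g$, $u\leftrightarrow v$, and $y\leftrightarrow1-y$, which preserves~\eqref{eq:ode}.

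\begin{lemma}\label{lem:ivp}
Fix $\beta>0$. For $\gamma>0$ and $m\geq0$, the solution of~\eqref{eq:ode} with $(f,g,u,v)(0)=(\beta,\gamma,m,0)$ exists, with $f,g>0$, up to the first zero $H(\gamma,m)$ of $u$. The function $H$ is continuous, and $H(\gamma,m)\le m$. As $\gamma\to\infty$ with $m$ bounded, we have $v'\to1$, $g/\gamma\to1$, and $f\to\beta$ uniformly on $[0,H]$.
\end{lemma}
\begin{proof}
As long as $u\geq0$, we have $u'\leq-1$, $f\leq\beta$, and
\[
1\leq v'\leq1+\frac{\beta+m}{c}\,v,\qquad 0\leq(\ln g)'=\frac{uv'}{c+uv}\leq\frac{m v'}{c},\qquad f\geq\frac{c}{g}.
\]
Thus the solution stays in a compact subset of $\{f,g>0\}$ until $u$ vanishes, which happens by $y=m$. At that point $u'=-1$, so $H$ is continuous. The limits follow from the same bounds, since $c=\beta\gamma\to\infty$.
\end{proof}
This solution is a profile when $H=1$. Since~\eqref{eq:ode} is invariant under scaling $y,f,g,u,v$ by a common factor, every solution with $m>0$ can be rescaled to a profile.

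\section{Best-Possible Randomized Algorithm}\label{sec:alg}
Our algorithm takes a profile as its parameter. The goal of this section is the following theorem, which Lemma~\ref{lem:excess} translates into the guarantee stated in the introduction.

\begin{theorem}\label{thm:ub}
For every profile, $(\alpha,\beta):=(g(1),f(0))$ is attainable.
\end{theorem}

\subsection{Our algorithm}
The algorithm samples a \emph{threshold} $\xi\in(0,1)$ uniformly at random. It maintains a deterministic \emph{level} $y\in[0,1]$ and follows $A$ exactly when $y>\xi$.

We view the two costs as growing intervals $[0,a]$ and $[0,b]$. Each $x\in[0,a]$ carries a mark $p(x)$, the highest level reached since $x$ was added. Each $x\in[0,b]$ carries a mark $q(x)$, the lowest level reached since it was added. A \emph{configuration} is any tuple $(y,a,b,p,q)$ in which $p\colon[0,a]\to[y,1]$ is nonincreasing and $q\colon[0,b]\to[0,y]$ is nondecreasing. Writing $|\cdot|$ for length, let
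\[
\ell_A(\xi):=|\{x:p(x)\leq\xi\}|,\qquad \ell_B(\xi):=|\{x:q(x)\geq\xi\}|,\qquad K:=\kappa_Aa+\kappa_Bb.
\]
The first two quantities measure how far threshold $\xi$ lags behind $A$ and $B$. The third is the amount wasted by switching back and forth once.

The configuration changes through two continuous motions. In a \emph{rise}, $y$ increases, $a$ is fixed, and
\begin{equation}\label{eq:rise}
\frac{db}{dy}=\frac{\omega_A\ell_A(y)}{f(y)}+\frac{K\,G(y)}{c}.
\end{equation}
In a \emph{fall}, $y$ decreases, $b$ is fixed, and
\begin{equation}\label{eq:fall}
-\frac{da}{dy}=\frac{\omega_B\ell_B(y)}{g(y)}+\frac{K\,F(y)}{c}.
\end{equation}
New points receive the current level as their mark, and old marks are updated to $\max(p,y)$ and $\min(q,y)$. During a rise, $\ell_A(\xi)$ does not change until the level has passed $\xi$. So~\eqref{eq:rise} is a linear differential equation for $b$ whose coefficients are known when the rise begins. The same applies to~\eqref{eq:fall}. Algorithm~\ref{alg} describes the whole procedure.

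\begin{algorithm}
\caption{The combiner of a profile $(f,g,u,v)$}\label{alg}
sample $\xi\in(0,1)$ uniformly, and set $y\gets1$, $a\gets0$, $b\gets0$\\
\For{$t=1,2,\ldots$}{
fall until $a=a_t$ or $y=0$\\
\lIf{$a<a_t$}{increase $a$ to $a_t$ at level $0$}
rise until $b=b_t$ or $y=1$\\
\lIf{$b<b_t$}{increase $b$ to $b_t$ at level $1$}
follow $A$ if $y>\xi$, and $B$ otherwise
}
\end{algorithm}

\subsection{Analysis}\label{subsec:analysis}
We compare the algorithm with a player who may switch during the continuous motion. A \emph{strategy} follows $A$ or $B$ at every instant and switches finitely often in bounded time. Its excesses are given by~\eqref{eq:excess}. Here $O_A$ sums the values of $a$ at the instants when the strategy leaves $A$, and $\ahat$ is the value of $a$ when it last followed $A$; the same goes for $B$. The \emph{threshold strategy} $\xi$ follows $A$ whenever $y>\xi$. For all but countably many $\xi$, it has $\ahat=a-\ell_A(\xi)$ and $\bhat=b-\ell_B(\xi)$.

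The algorithm agrees with its threshold strategy at the end of each round. Whenever the algorithm leaves $A$ in round $t$, the strategy leaves $A$ during that round, with $a\geq a_{t-1}$. The same holds for $B$. So each term of~\eqref{eq:excess} is at least as large for the strategy as for the algorithm. It therefore suffices to bound the averages $\Xbar$ and $\Ybar$ of the excesses of the threshold strategies over $\xi$.

\paragraph*{Consistency}
By~\eqref{eq:excess}, $X$ grows at the same rate as $b$ while a strategy follows $B$. It jumps by $K+\omega_B(b-\bhat)$ when the strategy joins $B$, and is otherwise constant. Hence
\begin{equation}\label{eq:dX}
d\Xbar=(1-y)\,db\ \text{ in a rise},\qquad d\Xbar=\bigl(K+\omega_B\ell_B(y)\bigr)|dy|\ \text{ in a fall}.
\end{equation}
Consider the potential
\[
\Phi_A:=\Xbar+\bigl(u(y)-1+y\bigr)\,b+\kappa_Aa\int_y^1\frac{uG}{c}\,d\xi+\omega_A\int_y^1\frac{u}{f}\,\ell_A\,d\xi-\alpha a.
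\]
Every term but the last is nonnegative, so $\Xbar\leq\alpha a+\Phi_A$. By~\eqref{eq:id}, we have $g'=\kappa_AuG/c+\omega_Au/f$, and so
\begin{equation}\label{eq:g}
\kappa_A\int_y^1\frac{uG}{c}\,d\xi+\omega_A\int_y^1\frac uf\,d\xi-\alpha=-g(y).
\end{equation}

\subparagraph*{Case 1. The level rises.}
Using~\eqref{eq:dX} and $u'+1=-\kappa_BuG/c$, we obtain
\[
d\Phi_A=u\,db-u\left(\frac{KG}{c}+\frac{\omega_A\ell_A(y)}{f}\right)dy,
\]
which is zero by~\eqref{eq:rise}.

\subparagraph*{Case 2. The level falls.}
Now $\ell_A(\xi)$ grows by $da$ for every $\xi>y$, and a threshold that has just left $A$ has no lag. Using~\eqref{eq:dX}, \eqref{eq:g}, and $c+uG=gF$, we obtain
\[
d\Phi_A=\left(K+\omega_B\ell_B(y)+\frac{KuG}{c}\right)|dy|-g\,da
=g\left(\frac{KF}{c}+\frac{\omega_B\ell_B(y)}{g}\right)|dy|-g\,da,
\]
which is zero by~\eqref{eq:fall}.

\subparagraph*{Case 3. The level rests at an endpoint.}
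If $b$ grows at level $1$, then $d\Phi_A=u(1)\,db=0$. If $a$ grows at level $0$, then $d\Phi_A=-g(0)\,da\leq0$.

\medskip
Since $\Phi_A=0$ initially, we have $\Xbar\leq\alpha a$ throughout.

\paragraph*{Robustness}
The symmetric potential is
\[
\Phi_B:=\Ybar+\bigl(v(y)-y\bigr)\,a+\kappa_Bb\int_0^y\frac{vF}{c}\,d\xi+\omega_B\int_0^y\frac{v}{g}\,\ell_B\,d\xi-\beta b.
\]
It satisfies $\Ybar\leq\beta b+\Phi_B$, is constant in rises and falls, and does not increase at the endpoints. Thus $\Ybar\leq\beta b$, which completes the proof of Theorem~\ref{thm:ub}.

\begin{remark}\label{rem:conserved}
Cases 1 and 2 apply from any initial configuration, provided that threshold strategy $\xi$ starts with $Z=0$, $\ahat=a-\ell_A(\xi)$, and $\bhat=b-\ell_B(\xi)$. So $\Phi_A$ and $\Phi_B$ are exactly conserved by any sequence of rises and falls. The lower bound will use this.
\end{remark}

\subsection{Choice of Profile and Explicit Trade-Offs}
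Theorem~\ref{thm:lb} in the next section shows that, for every attainable $(\alpha,\beta)$ and every $\varepsilon>0$, some profile has $g(1)\leq\alpha+\varepsilon$ and $f(0)\leq\beta+\varepsilon$. Its proof does not use this subsection. Finding the optimal trade-off thus amounts to optimizing over profiles. We begin with covering problems.

\begin{theorem}\label{thm:cover}
Let $\sigma^\star\approx1.1997$ be the positive solution of $\sigma=\coth\sigma$, and let $\Gamma:=e^2((\sigma^\star)^2-1)/4\approx0.8114$. If $\mu_i=\nu_i=0$ for both $i$, then a $\chi$-consistent $\rho$-robust combiner exists if and only if $\chi,\rho>1$ and $(\chi-1)(\rho-1)\geq\Gamma$.
\end{theorem}
\begin{proof}
Here $v=y$, $u=1-y$, and $(\ln g)'=(1-y)/(c+y(1-y))$. Any positive $c$ and $g(0)$ define a profile. Writing $c=(\sigma^2-1)/4$ with $\sigma>1$, we have
\[
g(1)f(0)=c\cdot\exp\int_0^1\frac{1-y}{c+y(1-y)}\,dy=\frac{\sigma^2-1}{4}\left(\frac{\sigma+1}{\sigma-1}\right)^{1/\sigma}.
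\]
The logarithmic derivative of the right-hand side is $\sigma^{-2}\bigl(2\sigma-\ln\frac{\sigma+1}{\sigma-1}\bigr)$. So the minimum is attained at $\sigma^\star$ and equals $\Gamma$. Varying $g(0)$ with $c$ fixed splits this product arbitrarily between the two factors.
\end{proof}

The next theorem covers restarting from scratch ($\nu_i=0$) and MTS ($\nu_i=1$).

\begin{theorem}\label{thm:mts}
If $\mu_A=\mu_B=1$, then a $\chi$-consistent $\rho$-robust combiner exists if and only if there are $x,z\in\mathbb{R}$ with $x+z>0$ such that
\[
\chi\geq1+(1+\nu_A)\frac{1+e^x}{x+z}\quad\text{and}\quad\rho\geq1+(1+\nu_B)\frac{1+e^z}{x+z}.
\]
\end{theorem}
\begin{proof}
Here $\kappa_A=\kappa_B=1$, and~\eqref{eq:ode} and~\eqref{eq:id} give $G'=-F'=FG/c$. So $S:=F+G$ is constant, and $\ln(G/F)$ is linear with slope $L:=S/c$. Let $-z$ and $x$ be its values at $0$ and $1$, so that $x+z=L$. Then
\begin{equation}\label{eq:xz}
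g(1)=\frac{c}{F(1)}=\frac{1+e^x}{x+z},\qquad f(0)=\frac{c}{G(0)}=\frac{1+e^z}{x+z}.
\end{equation}
Conversely, given $x$ and $z$ with $L:=x+z>0$, set $S:=1+(2+e^x+e^z)/L$ and $c:=S/L$. Define
\[
F(y):=\frac{S}{1+e^{Ly-z}},\qquad G:=S-F,\qquad u(y):=F(y)\int_y^1\frac{d\xi}{F},\qquad v(y):=G(y)\int_0^y\frac{d\xi}{G}.
\]
Integration gives $1-u/F-v/G=(2+e^{Ly-z}+e^{z-Ly})/(SL)=c/(FG)$. Hence $f:=F-u$ and $g:=G-v$ are positive and satisfy $fg-uv=c$. Together with $G'=-F'=FG/c$, this gives~\eqref{eq:ode}.

Finally, the pairs $(x,z)$ for which both values in~\eqref{eq:xz} are at most a given constant form a compact set. We can therefore let $\varepsilon\to0$ in Theorem~\ref{thm:lb}.
\end{proof}

For general parameters we do not know a closed form, but we can find the price of near-perfect consistency. Let $\rho^\star(\lambda)$ be the infimum of the robustness over all $(1+\lambda)$-consistent combiners.

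\begin{theorem}\label{thm:asym}
As $\lambda\to0$, we have $\rho^\star(\lambda)=\Theta(1/\lambda)$ if $\mu_A=\nu_A=0$. Otherwise,
\[
\rho^\star(\lambda)=(1+o(1))\,\frac{(1+\nu_A)(1+\nu_B)}{\mu_A+\nu_A}\,e^{1+(\mu_A+\nu_A)/\lambda}.
\]
\end{theorem}
\begin{proof}
Let $\alpha:=\lambda/(1+\nu_A)$ and $\kappa:=\kappa_A$. Let $\beta^\star$ be the infimum of all $\beta$ for which $(\alpha,\beta)$ is attainable. By Lemma~\ref{lem:excess}, we must show that $\beta^\star=\Theta(1/\alpha)$ if $\kappa=0$, and $\beta^\star=(1+o(1))\,e^{1+\kappa/\alpha}/\kappa$ otherwise. We will use the inequalities
\begin{equation}\label{eq:hat}
\ahat\leq O_A+a\,\ind[J=A],\qquad \bhat\leq O_B+b\,\ind[J=B].
\end{equation}

\emph{Upper bound.} Take any positive $k\in[\kappa,1]$, and run a combiner for $\kappa_A=\kappa_B=1$ on the input $(ka,b)$. If $X_1$ and $Y_1$ are its excesses in that model, then~\eqref{eq:hat} gives $X\leq X_1$ and $Y\leq Y_1/k$. In~\eqref{eq:xz}, choose $e^x=\alpha/k$ and $x+z=1+k/\alpha$. Then $g(1)=\alpha/k$ and $f(0)\leq e^{1+k/\alpha}$. Thus $\beta^\star\leq e^{1+k/\alpha}/k$. We take $k=\kappa$ if $\kappa>0$, and $k=\alpha$ if $\kappa=0$.

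\emph{Lower bound.} By~\eqref{eq:hat}, we always have $X\geq\bhat$ and $Y\geq\ahat$, so Theorem~\ref{thm:cover} gives $\beta^\star\geq\Gamma/\alpha$. This settles the case $\kappa=0$.

Now let $\kappa>0$, and consider a profile with $g(1)\leq\alpha$. Since $c\leq gF$, we have $v'\geq1+\kappa v/g$. Fix $\eta\in(0,1/2)$, and let $\delta:=\alpha-g(1-\eta)>0$ and $w:=\kappa\eta/\alpha$. On $[0,1-\eta]$ we have $1/g\geq1/\alpha+\delta/\alpha^2$, and so
\[
v(1-\eta)\geq\int_{1-2\eta}^{1-\eta}e^{\kappa y(1/\alpha+\delta/\alpha^2)}\,dy\geq e^{\kappa(1-2\eta)\delta/\alpha^2}\cdot\frac\alpha\kappa\,e^{\kappa(1-\eta)/\alpha}\,(1-e^{-w}).
\]
On $[1-\eta,1]$ we have $v'(y)\geq\frac\kappa\alpha\, v(1-\eta)\,e^{\kappa(y-1+\eta)/\alpha}$. Since $f(0)\,g'\geq(1-y)\,v'$,
\[
f(0)\,\delta\geq\int_{1-\eta}^1(1-y)\,v'\,dy\geq v(1-\eta)\cdot\frac\alpha\kappa\,e^{\kappa\eta/\alpha}\,\bigl(1-(1+w)e^{-w}\bigr).
\]
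Combine the two bounds and apply $e^x\geq ex$ to the factor containing $\delta$. Then $\delta$ cancels, leaving
\[
f(0)\geq(1-2\eta)(1-e^{-w})\bigl(1-(1+w)e^{-w}\bigr)\,\frac{e^{1+\kappa/\alpha}}{\kappa}.
\]
The right-hand side is continuous in $\alpha$, so by Theorem~\ref{thm:lb} it also bounds $\beta^\star$ from below. Let $\alpha\to0$ and then $\eta\to0$.
\end{proof}

\section{Lower Bound for Randomized Combiners}\label{sec:lb}
This section shows that no combiner improves on the profiles.

\begin{theorem}\label{thm:lb}
If $(\alpha_0,\beta_0)$ is attainable, then for every $\varepsilon>0$ there is a profile with $g(1)\leq\alpha_0+\varepsilon$ and $f(0)=\beta_0+\varepsilon$.
\end{theorem}

Fix a combiner attaining $(\alpha_0,\beta_0)$, and note that $\alpha_0,\beta_0\geq0$. We first associate a random input with each profile. Write $\alpha:=g(1)$ and $\beta:=f(0)$ as before, and let $U:=f/F$ and $D:=v/G$. From~\eqref{eq:ode} and~\eqref{eq:id},
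\begin{equation}\label{eq:UD}
U-D=\frac{c}{FG}>0,\qquad U'=-\frac{c\,u'}{gF^2}>0,\qquad D'=\frac{c\,v'}{fG^2}>0.
\end{equation}
Moreover, $U(1)=1$, $D(0)=0$, $U>0$, and $D<1$.

A \emph{start} consists of a configuration with $a,b>0$ and a direction, up or down. The direction is up if $y=0$ and down if $y=1$. From the start, the level moves at unit speed in continuous time $t$, and the configuration evolves by~\eqref{eq:rise} and~\eqref{eq:fall}. The level turns around at random, at rate
\[
r_\uparrow(y):=\frac{U'(y)}{U(y)-D(y)}\ \text{ while rising},\qquad r_\downarrow(y):=\frac{D'(y)}{U(y)-D(y)}\ \text{ while falling}.
\]
The process stops at the time $\tau$ when the level rises to $1$ or falls to $0$. We say that \emph{$A$ wins} in the first case and \emph{$B$ wins} in the second, and write $\ind_A$ and $\ind_B$ for the indicators. The process does not depend on the combiner under attack. In this section, subscripts on $a$ and $b$ refer to time.

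Let $s:=a+b$. The following three facts will be used repeatedly.
\begin{enumerate}
\item[(F1)] We have $0\leq ds/dt\leq C_0s$, where $C_0$ is the maximum of $1/f$, $1/g$, $F/c$, and $G/c$ on $[0,1]$.
\item[(F2)] From every start, $\Pr[\tau\leq1]\geq e^{-R}$, where $R$ is the maximum turning rate. Indeed, it suffices that the level does not turn.
\item[(F3)] Let $\theta:=U(y)$ while rising and $\theta:=D(y)$ while falling. The turning rates cancel the drift of $\theta$, so it is a bounded martingale. By (F2), $\tau$ is almost surely finite. Since $\theta_\tau=\ind_A$, the probability that $A$ wins is $\theta_0$.
\end{enumerate}

We now show that the threshold strategies are best responses to this input, up to their initial position. We consider strategies that depend only on the past of the process and on independent random bits. They start with $Z=0$, $\ahat\in[0,a]$, and $\bhat\in[0,b]$, with no lag behind the algorithm they follow. For such a strategy, let
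\[
\Psi:=Z+I+\omega_A\int_0^{\ahat}\left(1-\frac{\theta}{U(p(x))}\right)dx+\omega_B\int_0^{\bhat}\left(1-\frac{1-\theta}{1-D(q(x))}\right)dx,
\]
where $I:=\kappa_Bb\,\ind[J=B]$ while rising and $I:=\kappa_Aa\,\ind[J=A]$ while falling. Since $q\leq y\leq p$, we have $D(q)\leq\theta\leq U(p)$, so both integrands lie in $[0,1]$. When $A$ wins, $\theta=1$ and $p\equiv1$. When $B$ wins, $\theta=0$ and $q\equiv0$. Consequently,
\begin{equation}\label{eq:psi}
0\leq\Psi\leq Z+s\leq X+s\qquad\text{and}\qquad\Psi_\tau=X_\tau\ind_A+Y_\tau\ind_B.
\end{equation}

\begin{lemma}\label{lem:best}
For every start and every $T>0$, the quantity $\E[\Psi_{\min(\tau,T)}-\Psi_0]$ is minimized over all strategies by almost every threshold strategy, initialized as in Remark~\ref{rem:conserved}.
\end{lemma}
\begin{proof}
We examine the changes of $\Psi$ while the level rises; falls are symmetric.

First consider a switch of the strategy. If it joins $B$, no term of $\Psi$ decreases. If it joins $A$, then $Z+I$ is unchanged and the first integral does not decrease. During a rise, threshold strategy $\xi$ switches only to $A$, and only when $y=\xi$. At that moment, the points of $(\ahat,a]$ have $p(x)=y$, so the integrand vanishes on them. Hence switches never decrease $\Psi$, and those of a threshold strategy leave it unchanged.

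Between switches and turns, $\Psi$ is absolutely continuous. Define its \emph{drift} to be its time derivative plus the turning rate times the jump that a turn would cause. Since $\theta$ has zero drift and both integrals are affine in $\theta$, the changes of $\theta$ contribute nothing to the drift. The marks equal to $y$ move up with the level. They contribute $\omega_A\ell\,U'/U$, where
\[
\ell:=|\{x\leq\ahat:p(x)=y\}|.
\]

If $J=A$, then $\ell=\ell_A(y)$, $\bhat$ is constant, and a turn raises $I$ from $0$ to $\kappa_Aa$. The drift is therefore
\[
d:=r_\uparrow\kappa_Aa+\omega_A\ell_A(y)\frac{U'}{U}.
\]
If $J=B$, then $\bhat=b$ grows, its new points have mark $y$, and a turn lowers $I$ from $\kappa_Bb$ to $0$. The drift is
\begin{equation}\label{eq:driftB}
\left(\kappa_B+\omega_B\frac{U-D}{1-D}\right)\frac{db}{dy}-r_\uparrow\kappa_Bb+\omega_A\ell\,\frac{U'}{U}.
\end{equation}
By~\eqref{eq:id} and~\eqref{eq:UD}, the expression in parentheses equals $\kappa_B+\omega_Bc/(gF)=-cu'/(gF)=FU'$. By~\eqref{eq:rise},
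\[
FU'\,\frac{db}{dy}=\omega_A\ell_A(y)\frac{U'}{U}+r_\uparrow K.
\]
So~\eqref{eq:driftB} equals $d+\omega_A\ell\,U'/U\geq d$. A threshold strategy with $\xi>y$ has $p(x)>\xi$ for all $x<\ahat$, and hence $\ell=0$.

Thus every strategy has drift at least $d$, which depends only on the input, and threshold strategies have drift exactly $d$. Up to time $T$, the drifts and the jumps at turns are bounded by (F1). The expected sum of the jumps at turns is therefore the expected integral of rate times jump. Integrating up to $\min(\tau,T)$ proves the lemma.
\end{proof}

To let $T\to\infty$, we need the inputs that are still running to be negligible. Define
\[
N(T):=\sup_{\text{starts}}\ \frac{\E\bigl[s_T\,\ind[\tau>T]\bigr]}{s_0}.
\]
By the Markov property, $N(T+T')\leq N(T)N(T')$. We call the profile \emph{subcritical} if $N(T)<1$ for some $T$. In that case $N\to0$ along the multiples of $T$.

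\begin{lemma}\label{lem:key}
Suppose that a subcritical profile has $\alpha>\alpha_0$ and $\beta>\beta_0$. Then
\begin{enumerate}
\item[(i)] $\E\bigl[(\alpha-\alpha_0)a_\tau\ind_A+(\beta-\beta_0)b_\tau\ind_B\bigr]\leq(1+\alpha+\beta)\,s_0$ for every start, and
\item[(ii)] $\alpha-\alpha_0\leq g(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first turn the fixed combiner into a strategy. For $\eta>0$, round $a$ and $b$ down to integer powers of $1+\eta$. Present the rounded pair to the combiner at time $0$ and whenever it changes, and follow the combiner's latest choice. By (F1), there are finitely many rounds in bounded time. When a new round occurs, the true values of $a$ and $b$ are at most $1+\eta$ times those of the preceding round. So the excesses of the strategy are at most $1+\eta$ times those of the combiner. Conditioned on the input, we thus have $\E[X]\leq(1+\eta)\alpha_0a$ and $\E[Y]\leq(1+\eta)\beta_0b$ at all times. By~\eqref{eq:psi}, the quantity in Lemma~\ref{lem:best} for this strategy is at most
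\[
(1+\eta)\,\E\bigl[(\alpha_0a_\tau\ind_A+\beta_0b_\tau\ind_B)\ind[\tau\leq T]\bigr]+\bigl(1+(1+\eta)\alpha_0\bigr)N(T)\,s_0.
\]

Next consider the threshold strategies. Let $\Phi_A^0$ and $\Phi_B^0$ be the initial potentials, and let $\overline\Psi_0$ be the average of $\Psi_0$ over $\xi$. By Remark~\ref{rem:conserved}, $\Xbar_\tau=\alpha a_\tau+\Phi_A^0$ when $A$ wins, and $\Ybar_\tau=\beta b_\tau+\Phi_B^0$ when $B$ wins. By~\eqref{eq:psi}, the average of the quantity in Lemma~\ref{lem:best} is at least
\[
\E\Bigl[\bigl((\alpha a_\tau+\Phi_A^0)\ind_A+(\beta b_\tau+\Phi_B^0)\ind_B\bigr)\ind[\tau\leq T]\Bigr]-\overline\Psi_0.
\]
By Lemma~\ref{lem:best}, this is at most the preceding display. Let $\eta\to0$, and then let $T\to\infty$ along a sequence with $N(T)\to0$. Monotone convergence and (F3) give
\begin{equation}\label{eq:key}
\E\bigl[(\alpha-\alpha_0)a_\tau\ind_A+(\beta-\beta_0)b_\tau\ind_B\bigr]\leq\overline\Psi_0-\theta_0\Phi_A^0-(1-\theta_0)\Phi_B^0.
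\end{equation}
Part (i) follows from $\overline\Psi_0\leq s_0$, $\Phi_A^0\geq-\alpha a_0$, and $\Phi_B^0\geq-\beta b_0$.

For part (ii), use the start with $y=0$, $a_0=1$, all marks equal to $0$, and a small $b_0>0$. Every threshold strategy has $\ahat=0$, so $\overline\Psi_0\leq b_0$. Since $\ell_A\equiv1$, equation~\eqref{eq:g} gives $\Phi_A^0\geq-g(0)$. As $a_\tau\geq1$, inequality~\eqref{eq:key} implies
\[
\theta_0(\alpha-\alpha_0)\leq\theta_0\,g(0)+(1+\beta)\,b_0.
\]
Let $b_0\to0$ and divide by $\theta_0=U(0)>0$.
\end{proof}

Part (i) bounds the expected size of the input. We show next that this bound prevents a profile from ceasing to be subcritical as it is deformed. The passage from a bounded sum to a uniform contraction follows the usual proof of Datko's theorem~\cite{Datko70}. We equip profiles with the topology of uniform convergence.

\begin{lemma}\label{lem:connected}
Let $\mathcal C$ be a compact connected set of profiles, all with $\alpha\geq\alpha_0+\varepsilon$ and $\beta\geq\beta_0+\varepsilon$. If one profile in $\mathcal C$ is subcritical, then all are.
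\end{lemma}
\begin{proof}
All constants in this proof may depend on $\mathcal C$ and $\varepsilon$, but not on the profile or the start. By compactness, we can choose $C_0$ and $R$ in (F1) and (F2) in this way.

We first find a $T$ such that every subcritical profile in $\mathcal C$ has $N(T)\leq1/2$. Comparing~\eqref{eq:fall} with~\eqref{eq:dX} gives $a\leq a_0+C_0\Xbar$. Moreover,
\[
\Xbar\leq\Ybar+b\leq(1+\beta)\,b+\Phi_B^0,
\]
and $\Phi_B^0=O(s_0)$. Hence $a=O(b+s_0)$ at all times, and symmetrically $b=O(a+s_0)$. It follows that $s_\tau=O(a_\tau\ind_A+b_\tau\ind_B+s_0)$. For a subcritical profile, Lemma~\ref{lem:key}(i) then gives $\E[s_\tau]\leq C_1s_0$ for a constant $C_1$. In particular, $N(t)\leq C_1$ for all $t$.

Fix a start and let $\phi(n):=\E[s_n\ind[\tau>n]]$. By (F2),
\[
C_1s_0\geq\E[s_\tau]\geq\sum_{n\geq0}\E\bigl[s_n\ind[n<\tau\leq n+1]\bigr]\geq e^{-R}\sum_{n\geq0}\phi(n).
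\]
For integers $0\le n<T$, the Markov property gives $\phi(T)\leq N(T-n)\phi(n)\leq C_1\phi(n)$. Summing over $n$ yields $N(T)\leq C_1^2e^R/T$. We fix an integer $T\geq2C_1^2e^R$.

We now show that $N(T)$ is continuous on $\mathcal C$. Take two profiles for which the functions $1/f$, $1/g$, $F/c$, $G/c$, $r_\uparrow$, and $r_\downarrow$ differ by at most $\delta$. From a common start, we can couple the two processes so that their levels agree up to time $T$ with probability at least $1-\delta T$.

Suppose that the levels agree. During a rise, $\ell_A(y_t)=a_t-a_{t'}$, where $t'$ is the supremum of the earlier times at which the level exceeded $y_t$. If there are no such times, it equals $a_t-a_0$ plus the initial value of $\ell_A$ at $y_t$. The time $t'$ is the same in both processes, and a symmetric statement holds during a fall. Let $E(t)$ be the largest value, up to time $t$, of the absolute difference in $a$ plus the absolute difference in $b$. Equations~\eqref{eq:rise} and~\eqref{eq:fall}, together with (F1), give
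\[
E(t)\leq\int_0^t\bigl(3C_0E(t')+\delta e^{C_0T}s_0\bigr)\,dt'.
\]
By Gr\"onwall's inequality, $E(T)=O(\delta s_0)$. If the levels do not agree, we still have $s\leq e^{C_0T}s_0$ in both processes. So the two values of $N(T)$ differ by $O(\delta)$.

The continuous function $N(T)$ takes no value in $(1/2,1)$ on $\mathcal C$, because $N(T)<1$ implies subcriticality and hence $N(T)\leq1/2$. It is at most $1/2$ at one point. By connectedness, it is at most $1/2$ everywhere.
\end{proof}

It remains to construct a suitable set $\mathcal C$. We use Browder's theorem~\cite{Browder60} in the following form: for every continuous $\varphi\colon[0,1]^2\to[0,1]$, the set $\{(x,z):\varphi(x,z)=z\}$ has a connected component that meets both $\{x=0\}$ and $\{x=1\}$.

\begin{lemma}\label{lem:top}
Let $h$ be a continuous real function on a closed rectangle, and let $P$ and $Q$ be boundary points with $h(P)<0<h(Q)$. Then $h^{-1}(0)$ contains a compact connected set that meets both boundary arcs between $P$ and $Q$.
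\end{lemma}
\begin{proof}
Map the rectangle homeomorphically onto $[0,1]^2$ so that short boundary arcs around $P$ and $Q$ become the sides $z=0$ and $z=1$. Then $h<0$ on the first side and $h>0$ on the second. Let $\varphi(x,z)$ be $z-h(x,z)$ truncated to $[0,1]$. We have $\varphi(x,z)=z$ exactly when $h(x,z)=0$, so Browder's theorem applies.
\end{proof}

We can now prove Theorem~\ref{thm:lb}. Fix $\beta:=\beta_0+\varepsilon$, and suppose for contradiction that every profile with $f(0)=\beta$ has $\alpha>\alpha_0+\varepsilon$. By Lemma~\ref{lem:ivp}, these profiles correspond continuously to the pairs $(\gamma,m)=(g(0),u(0))$ with $H(\gamma,m)=1$.

We claim that every subcritical profile among them satisfies
\begin{equation}\label{eq:apriori}
\gamma>\varepsilon\qquad\text{and}\qquad m\leq m_0:=e^{k}(1+\alpha_0\beta),\quad\text{where }k:=\frac1\beta\left(1+\frac{1+\alpha_0}{\varepsilon}\right).
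\end{equation}
The first inequality follows from Lemma~\ref{lem:key}(ii), which also gives $g(1)-g(0)\leq\alpha_0$. Since $v'\geq1$, there is a $y_1\leq1$ with $v(y_1)=1$. On $[0,y_1]$ we have $G/c\leq(\gamma+\alpha_0+1)/(\beta\gamma)\leq k$. There, $u'\geq-1-ku$, and so $u\geq me^{-k}-1$. Therefore
\[
\alpha_0\geq\int_0^{y_1}\frac{uv'}{f}\,dy\geq\frac{me^{-k}-1}{\beta},
\]
which proves~\eqref{eq:apriori}.

Choose $M>m_0$ with $\frac\beta2\ln(1+2M/\beta)>1$. By the limits in Lemma~\ref{lem:ivp}, every sufficiently large $\gamma_1>\varepsilon$ has the following two properties.

First, $H(\gamma_1,M)>1$. Indeed, $G/c\to1/\beta$ as $\gamma\to\infty$, so eventually $u'\geq-1-2u/\beta$. This gives $H(\gamma_1,M)\geq\frac\beta2\ln(1+2M/\beta)$.

Second, every profile with $f(0)=\beta$, $\gamma=\gamma_1$, and $m\leq M$ is subcritical. Indeed, as $\gamma\to\infty$, the constant $C_0$ stays bounded, while $r_\downarrow=v'F/(fG)$ tends to $0$ uniformly. The process can last longer than two time units only if a fall turns into a rise by time $2$. Hence $N(2)\leq2e^{2C_0}\max r_\downarrow<1$ for large $\gamma$.

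Apply Lemma~\ref{lem:top} to $h:=H-1$ on $[\varepsilon,\gamma_1]\times[0,M]$, with $P:=(\gamma_1,0)$ and $Q:=(\gamma_1,M)$. We obtain a compact connected set $\mathcal C$ of profiles that meets the side $\gamma=\gamma_1$ and one of the other three sides. Since $H(\gamma,0)=0$, it contains a profile with $\gamma=\varepsilon$ or $m=M$. By~\eqref{eq:apriori}, that profile is not subcritical. But the profile of $\mathcal C$ on the side $\gamma=\gamma_1$ is subcritical. This contradicts Lemma~\ref{lem:connected} and completes the proof of Theorem~\ref{thm:lb}.

\begin{remark}
Theorem~\ref{thm:lb} still holds if the combiner is allowed an additive constant in its guarantees. The constant would appear on the right-hand side of~\eqref{eq:key}, where all other terms are homogeneous of degree one in the start. Scaling the start by a factor tending to infinity removes it.
\end{remark}

\end{document}
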